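# The Sample Complexity of Optimizing Parallel Noisy Expected Hypervolume Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel noisy expected hypervolume improvement ($q$NEHVI) is a standard acquisition function for multi-objective Bayesian optimization. It is maximized by fixing $N$ Gaussian base samples and optimizing the resulting sample average. The existing guarantee gives convergence as $N\to\infty$ but does not say how large $N$ must be. We determine the worst-case answer. For $M\ge2$ objectives, batch size $q$, accuracy $\varepsilon$ and confidence $1-\delta$, it is

$$\frac{q(\kappa+q)+\log(1/\delta)}{\varepsilon^2}+\frac{q(\kappa+q)^{M/2}+\log^{M/2}(1/\delta)}{\varepsilon},$$

up to constants depending on $M$ and powers of $\log(eq)$. The effective dimension $\kappa$ is at most of the order of the number of observations and, for smooth kernels, of the input dimension. The upper bound requires no smoothness. The lower bounds show that the optimizer can overfit the base samples, and that convergence is in general not exponentially fast when $M\ge3$. We also show that clipping the sampled objectives removes the second term.

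## 1 Introduction

Tuning a streaming policy or designing a vehicle frame means trading off objectives that are costly to measure and observed with noise. Multi-objective Bayesian optimization (BO) chooses each batch of experiments by maximizing an acquisition function. The $q$NEHVI criterion of Daulton, Balandat and Bakshy [1] is an expectation with no closed form, so it is replaced by an average over $N$ fixed base samples. This is the sample average approximation (SAA).

Theorem 1 of [1] states that the optimal value and the maximizers of the SAA converge almost surely, provided the design space is compact and the prior mean and covariance are continuously differentiable. It gives no rate. In particular, it leaves open how $N$ should grow with the batch size and the number $n$ of observations, both of which increase the dimension of the integral.

**Contributions:** We replace this limit theorem by a finite-sample bound that holds under weaker assumptions and does not involve the size of the box decomposition or the conditioning of the covariance (Theorem 1). We prove that each of its four terms is necessary, up to constants for $q=1$ and up to powers of $\log(eq)$ in general (Theorem 2). Thus joint batch optimization needs about $q^2/\varepsilon^2$ samples or more in the worst case, and the best general failure probability is $\exp(-\Theta(N^{2/M}))$. Finally, we give a clipped estimator whose sample complexity is linear in $\kappa$ and $\log(1/\delta)$ for every $M$ (Theorem 3).

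## 2 Preliminaries

We maximize $M\ge2$ objectives over a set $\mathcal X$, and we place the reference point at the origin.

**Hypervolume.** For a finite set $\mathcal P\subset\mathbb R^M$, $\mathrm{HV}(\mathcal P)$ is the volume of $\bigcup_{v\in\mathcal P}[0,v]$. The hypervolume improvement is $\mathrm{HVI}(\mathcal P'\mid\mathcal P)=\mathrm{HV}(\mathcal P\cup\mathcal P')-\mathrm{HV}(\mathcal P)$.

**Bayesian optimization.** Let $f=(f^{(1)},\dots,f^{(M)})$ be the posterior Gaussian process, with mean $\mu$, after noisy observations at $n$ points $X_n$. The objectives may be correlated. The $q$NEHVI of a batch $X\in\mathcal X^q$ is

$$\alpha(X)=\mathbb E\,\mathrm{HVI}\big(f(X)\mid f(X_n)\big).$$

We write $\alpha^*$ for its supremum and $S^*$ for its set of maximizers.

**Notation.** Positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $M$. Throughout, $\ell=\log(eq)$.

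## 3 Related Work

Balandat et al. [2] analyzed the SAA in BO. For Lipschitz utilities they proved almost sure convergence and, under further regularity, a failure probability exponentially small in $N$, with unspecified constants. Almost sure convergence was carried over to hypervolume criteria in [3, 1] and to a many-objective criterion in [4]. Takeno [5] bounds the Monte Carlo error of a lookahead criterion with a bounded integrand. HVI is neither bounded nor globally Lipschitz, and we know of no earlier sample complexity result for optimizing it.

For general stochastic programs, Oliveira and Thompson [6] give finite-sample $N^{-1/2}$ bounds under heavy tails, and Banholzer et al. [7] give almost sure rates. Both need a Hölder or Lipschitz integrand, a condition that can fail for batches (Section 4). Nguyen et al. [8] obtain asymptotic rates without continuity. These results explain the exponent of $N$. Our concern is the joint dependence on $N$, $q$, the dimension and the confidence level.

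The closest probabilistic result is due to Al-Ghattas, Chen and Sanz-Alonso [9, 10], building on Mendelson [11]. They show that an empirical moment tensor of order $p$ and effective rank $r$ deviates by $\sqrt{r/N}+r^{p/2}/N$. The volume of a single box is a product of $M$ factors, so our exponent $M/2$ has the same origin. In contrast to that setting, we treat a union of $q$ boxes with a random region removed, and our lower bounds concern the batch that the optimizer returns.

We borrow several ideas. Splitting sampled values into a spread part and a peaked part follows [11]. Lemma 3 is a self-normalized inequality in the spirit of [12], and self-normalization is combined with chaining in [6]. Truncation is a standard remedy for heavy tails; see [13] for tensors. Our lower bounds use a division into cells, as in vector quantization [14], and the principle that one large sample drives a heavy-tailed deviation [15].

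## 4 Background on the Sample Average Approximation

Let $\zeta_t=(\zeta_t',\zeta_t'')\in\mathbb R^{nM}\times\mathbb R^{qM}$, $t=1,\dots,N$, be independent standard Gaussian vectors. The cached sampling scheme of [1] takes

$$\tilde f_t(X_n)=\mu(X_n)+L_n\zeta_t',\qquad \tilde f_t(X)=\mu(X)+A(X)\zeta_t'+L(X)\zeta_t''.\tag{1}$$

Here $L_n$ is a fixed root of the covariance of $f(X_n)$. The rows of $A(X)$ are the vectors $a^{(m)}(x)$, $x\in X$, for which $\mu^{(m)}(x)+\langle a^{(m)}(x),\zeta_t'\rangle$ is the conditional mean of $f^{(m)}(x)$ given $f(X_n)=\tilde f_t(X_n)$. The matrix $L(X)$ is any root of the conditional covariance. *Cholesky sampling* uses the joint Cholesky factor, with a zero column at each zero pivot. Set

$$\hat\alpha_N(X)=\frac1N\sum_{t=1}^N\mathrm{HVI}\big(\tilde f_t(X)\mid\tilde f_t(X_n)\big),\qquad \mathcal E_N=\sup_{X\in\mathcal X^q}|\hat\alpha_N(X)-\alpha(X)|.$$

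A maximizer $\hat X_N$ of $\hat\alpha_N$ has *value error* $|\hat\alpha_N(\hat X_N)-\alpha^*|\le\mathcal E_N$ and *regret* $\alpha^*-\alpha(\hat X_N)\le2\mathcal E_N$.

The proof in [1, Appendix E] takes the root to be Lipschitz in $X$. For $q\ge2$ a smooth kernel does not ensure this. Let $f^{(1)}(x)=g_0+xg_1$ on $[-1,1]$, with $g_0,g_1$ independent standard Gaussians, and let $X_n=\{0\}$. For the batch $(x_1,1)$, the Cholesky sample at the second point is $\xi_0+\operatorname{sign}(x_1)\xi_1$ for two base coordinates $\xi_0,\xi_1$. It jumps at $x_1=0$. Our argument uses no regularity of $L(X)$.

**Definition 1.** A problem is *normalized* if $|\mu^{(m)}(x)|\le1$ and $\operatorname{Var}f^{(m)}(x)\le1$ for all $m$ and all $x\in\mathcal X\setminus X_n$.

Any posterior with bounded mean and variance is normalized by rescaling the objectives, which multiplies all hypervolumes by one constant.

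**Definition 2.** Let $\mathcal A=\{0\}\cup\{a^{(m)}(x):m\le M,\ x\in\mathcal X\setminus X_n\}$, and let $\mathcal N(\eta)$ be the least number of Euclidean balls of radius $\eta$ that cover $\mathcal A$. The *effective dimension* of a normalized problem is $\big(\int_0^1\sqrt{\log\mathcal N(\eta)}\,d\eta\big)^2$.

Since $\mathcal A$ lies in the unit ball of $\mathbb R^{nM}$, the effective dimension is always $\lesssim n$. Now suppose that $\mathcal X\subset[0,1]^d$ and that, in normalized units, the prior variance of $f^{(m)}(x)-f^{(m)}(x')$ is at most $\Lambda\|x-x'\|_\infty$. A continuously differentiable covariance on a compact set has this property. Conditioning on data and taking conditional means both reduce variances, so $\mathcal N(\eta)\le1+M\lceil\Lambda/\eta^2\rceil^d$. The effective dimension is then $\lesssim d\log(2+\Lambda)$, whatever the value of $n$.

## 5 Optimizing $q$NEHVI with Finitely Many Samples

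From now on $\kappa$ is an upper bound on the effective dimension, and $s=\kappa+q$.

### 5.1 A finite-sample guarantee

**Theorem 1.** *For every normalized problem, every choice of roots in (1), and all $N\ge1$ and $u\ge1$, with probability at least $1-4e^{-u}$,*

$$\mathcal E_N\lesssim\ell^{M/2}\sqrt{\frac{qs+u}{N}}+\ell^{1/2}\,\frac{qs^{M/2}+u^{M/2}}{N}.$$

This implies Theorem 1 of [1] for every $q$, with rates and without differentiability.

**Corollary 1.** *Suppose $\mathcal X$ is compact and the posterior mean and covariance are continuous. Then $\mathcal E_N=O(\sqrt{\log N/N})$ almost surely. For each $\eta>0$ there is $\beta>0$ such that, for all large $N$,*

$$\mathbb P\big(\operatorname{dist}(\hat X_N,S^*)\ge\eta\big)\le4\exp(-\beta N^{2/M}).$$

*In particular, $\hat\alpha_N(\hat X_N)\to\alpha^*$ and $\operatorname{dist}(\hat X_N,S^*)\to0$ almost surely.*

Both results are proved in Appendix A.

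### 5.2 Matching lower bounds

Call a problem *admissible* if it is normalized, has effective dimension at most $\kappa$, has independent objectives, uses Cholesky sampling, and satisfies the hypotheses of [1, Theorem 1].

**Theorem 2.**

*(a) If $\kappa\ge C$ and $N\ge C\ell^4qs^{M/2}$, there is an admissible problem in which, with probability at least $1/2$, every maximizer of $\hat\alpha_N$ has both value error and regret at least*

$$c\left(\ell^{-2}\sqrt{\frac{qs}{N}}+\frac{qs^{M/2}}{N}\right).$$

*(b) If $u\ge C$ and $N\ge u^{M/2}$, there is an admissible problem in which, with probability greater than $e^{-u}$, the value error is at least $c(\sqrt{u/N}+u^{M/2}/N)$. For $q=1$ the same holds for the regret.*

*(c) There is a fixed admissible problem with $q=1$ and finite $\mathcal X$ in which $\mathbb P(\hat X_N\notin S^*)\ge\exp(-N^{2/M})$ for all $N\ge C$.*

The two terms in (a) come from two kinds of overfitting. In the first, each candidate aligns with the average noise in its own share of the samples. In the second, each candidate aligns with a single sample in all $M$ objectives. The dimension $s$ includes $q$ because later candidates can exploit the base coordinates of earlier ones. By (c), the exponential rate of [2] does not extend to NEHVI when $M\ge3$.

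Let $N^*(\varepsilon,\delta)$ be the least $N_0$ with the following property: for all $N\ge N_0$ and all normalized problems of effective dimension at most $\kappa$, the value error and the regret are at most $\varepsilon$ with probability at least $1-\delta$.

**Corollary 2.** *For $\kappa\ge C$, $\varepsilon\le c\ell^{-4}$ and $\delta\le c$, we have $\ell^{-4}\Psi\lesssim N^*(\varepsilon,\delta)\lesssim\ell^M\Psi$, where*

$$\Psi=\frac{qs+\log(1/\delta)}{\varepsilon^2}+\frac{qs^{M/2}+\log^{M/2}(1/\delta)}{\varepsilon}.$$

For $q=1$, the case displayed in [1, Theorem 1], we have $\ell=1$ and the bounds agree up to constants. The proofs are in Appendix B.

## 6 Approximation of $q$NEHVI using Clipped Samples

The powers $M/2$ are caused by a few very large sampled values. Let $\hat\alpha_N^T$ be $\hat\alpha_N$ with each entry of $\tilde f_t(X)$ replaced by its minimum with $T$. This amounts to capping the upper vertices of the cached boxes at $T$, so the cost of an evaluation does not increase.

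**Theorem 3.** *Let $0<\varepsilon\le1$, $u\ge1$ and $T=1+\sqrt{2\log(q/\varepsilon^2)}$. For a normalized problem and $N\ge(qs+u)/\varepsilon^2$, with probability at least $1-3e^{-u}$,*

$$\sup_{X\in\mathcal X^q}|\hat\alpha_N^T(X)-\alpha(X)|\lesssim\ell^{M/2}\varepsilon.$$

The target here is the original, unclipped $\alpha$. For $q=1$ and fixed small $\varepsilon$ and $\delta$, clipping lowers the worst-case number of samples from order $\kappa^{M/2}$ to $O(\kappa)$. The proof is in Appendix A.

## 7 Discussion

We have determined how many base samples are needed to optimize $q$NEHVI in the worst case. Theorems 1 and 3 also cover each step of sequential greedy selection with redrawn base samples, since such a step is a $q=1$ problem in which the pending points join $X_n$.

The results have limitations. We do not track the constants in $M$, and a factor $\ell^{M+4}$ separates the bounds in Corollary 2. The problems in Theorem 2(a) are worst-case constructions: their dimension grows with $s$, and some evaluated points have very large objective values. Typical problems may need fewer samples, and we have not tested clipping empirically. Our base samples are independent, so quasi-Monte Carlo sampling requires a separate analysis.

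## Appendix A: Proofs of the Upper Bounds

We use three standard results from [16].

- **Gaussian concentration.** A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\lambda\sqrt{2u}$ with probability at most $e^{-u}$.
- **Dudley's inequality** (Section 8.1). Let $Z$ be a separable process on $(\Theta,\rho)$ with $\mathbb P(|Z_\theta-Z_{\theta'}|>x)\le2\exp(-x^2/(\sigma\rho(\theta,\theta'))^2)$. Let $I(\Theta)$ be the integral over $\eta>0$ of the square root of the logarithm of the $\eta$-covering number. Then $\sup|Z_\theta-Z_{\theta'}|$ has mean $\lesssim\sigma I(\Theta)$, and it is $\lesssim\sigma(I(\Theta)+\sqrt u\operatorname{diam}\Theta)$ with probability at least $1-2e^{-u}$.
- **Chevet's inequality** (Section 8.7). Let $\Gamma$ be a standard Gaussian matrix, $\mathcal V$ a subset of the unit ball, and $\|\cdot\|\le\|\cdot\|_2$ a norm. Then $\mathbb E\sup_{v\in\mathcal V}\|\Gamma v\|\lesssim\mathbb E\sup_{v\in\mathcal V}|\langle v,g\rangle|+\mathbb E\|g'\|$, where $g,g'$ are standard Gaussian vectors.

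### A.1 Indexing by rows

Put $J=qM$ and $K=qs+u$. Define

$$\mathcal V=\{(a,a')\in\mathcal A\times\mathbb R^J:\|a\|_2^2+\|a'\|_2^2\le1\},\qquad\Theta=([-1,1]\times\mathcal V)^J.$$

Let $\rho(\theta,\theta')$ be the largest Euclidean distance between corresponding entries of $\theta$ and $\theta'$. For $\eta\le1$, the set $[-1,1]\times\mathcal V$ is covered by $\mathcal N(\eta)(3/\eta)^{J+1}$ balls of radius $2\eta$. Hence

$$I(\Theta)\lesssim\sqrt{qs},\qquad\mathbb E\sup_{v\in\mathcal V}|\langle v,\zeta\rangle|\lesssim\sqrt s.\tag{2}$$

For $\theta=(\mu_j,v_j)_{j\le J}$, let $z_\theta(\zeta)$ be the $q\times M$ array with entries $\mu_j+\langle v_j,\zeta\rangle$, and let $R_\theta=\|z_\theta\|_\infty$ be its largest absolute entry. For $0<T\le\infty$, set

$$H_\theta^T(\zeta)=\mathrm{HVI}\big(z_\theta(\zeta)\wedge T\mid\mu(X_n)+L_n\zeta'\big).$$

Every batch, with any root, gives one of these functions. A candidate in $X_n$ contributes no improvement and is represented by zero entries. It therefore suffices to bound deviations over $\Theta$.

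By the usual bound on a maximum of $J$ Gaussians, $R_\theta$ and $\|z_\theta-z_{\theta'}\|_\infty/\rho(\theta,\theta')$ have sub-Gaussian norm $\lesssim\sqrt\ell$. Also,

$$0\le H_\theta^\infty-H_\theta^T\le R_\theta^M\,\mathbf 1[R_\theta>T].\tag{3}$$

**Lemma 1.** *With $R=(R_\theta\vee R_{\theta'})\wedge T$, we have $|H_\theta^T-H_{\theta'}^T|\le MR^{M-1}\|z_\theta-z_{\theta'}\|_\infty$.*

*Proof.* Clip all entries to $[0,T]$. This preserves both values and does not increase the distance between the arrays. Now change one objective $m$ at a time. A line parallel to axis $m$ meets the union of the $q$ boxes in a segment. Its length is the largest $m$-th entry over a set of candidates determined by the other objectives, so it changes by at most $\|z_\theta-z_{\theta'}\|_\infty$. Only lines above $[0,R]^{M-1}$ matter. Summing over $m$ bounds the volume of the symmetric difference of the two unions, and hence the change in HVI. ∎

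### A.2 The clipped process

**Lemma 2.** *Let $T<\infty$ and $Q^2=N\ell^{M-1}+T^{2M-4}K$. On an event $G$ of probability at least $1-e^{-u}$,*

$$\sup_{\theta\in\Theta}\sum_{t=1}^N(R_\theta(\zeta_t)\wedge T)^{2M-2}\lesssim Q^2.$$

*Proof.* Let $\nu=2M+\ell$. For $y\in\mathbb R^N$ and $\beta>0$, define

$$|y|_\nu=\Big(\frac1N\sum_t|y_t|^\nu\Big)^{1/\nu},\qquad\|y\|_{(\beta)}=\min_{y=y'+y''}\big(\beta|y'|_\nu+\|y''\|_2\big).$$

This norm is monotone in the absolute values of the coordinates, and it is at most $\min(\|y\|_2,\beta|y|_\nu)$. Given vectors $y_1,\dots,y_J$, split each optimally for the parameter $\beta/\sqrt J$. With coordinatewise maxima,

$$\big|\max_j|y_j'|\big|_\nu\le J^{1/\nu}\max_j|y_j'|_\nu,\qquad\big\|\max_j|y_j''|\big\|_2\le\sqrt J\max_j\|y_j''\|_2.$$

Since $J^{1/\nu}\lesssim1$, we obtain $\|\max_j|y_j|\|_{(\beta)}\lesssim\sqrt J\max_j\|y_j\|_{(\beta/\sqrt J)}$.

Take $\beta=\sqrt{K/\ell}$, let $\Gamma$ have rows $\zeta_t$, and put $\Phi=\sup_\theta\|(R_\theta(\zeta_t))_t\|_{(\beta)}$. Chevet's inequality, (2) and $\mathbb E|g'|_\nu\le\sqrt\nu$ give

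$$\mathbb E\Phi\lesssim\beta+\sqrt J\,\mathbb E\sup_{v\in\mathcal V}\|\Gamma v\|_{(\beta/\sqrt J)}\lesssim\sqrt{qs}+\beta\sqrt\nu\lesssim\sqrt K.$$

The function $\Phi$ is 1-Lipschitz in $\Gamma$, so $\Phi\lesssim\sqrt K$ with probability at least $1-e^{-u}$. On this event each vector $(R_\theta(\zeta_t))_t$ equals $y'+y''$ with $|y'|_\nu\lesssim\sqrt\ell$ and $\|y''\|_2^2\lesssim K$. To finish, sum the inequality

$$(R_\theta(\zeta_t)\wedge T)^{2M-2}\lesssim|y_t'|^{2M-2}+T^{2M-4}|y_t''|^2$$

over $t$ and use $\nu\ge2M-2$. ∎

The next lemma allows arbitrary dependence between an increment and its random Lipschitz constant.

**Lemma 3.** *Suppose $|Y|\le WV$, where $W,V\ge0$, $\mathbb EW^4<\infty$ and $\mathbb Ee^{V^2}\le2$. Then for all real $\lambda$,*

$$\mathbb E\exp\big(\lambda(Y-\mathbb EY)-\lambda^2W^2\big)\le\exp\big(2\lambda^2(\mathbb EW^4)^{1/2}\big).$$

*Proof.* Put $z=\lambda Y$ and $w=|\lambda|W$. We claim that $e^{z-w^2}\le1+z+\tfrac12z^2e^{V^2/4}$. For $z\le0$ this follows from $e^z\le1+z+z^2/2$. For $z>0$ it follows from $e^z\le1+z+z^2e^z/2$ and $z-w^2\le wV-w^2\le V^2/4$.

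Since $V^4\le3e^{V^2/2}$, Cauchy–Schwarz gives $\mathbb E[W^2V^2e^{V^2/4}]\le\sqrt6\,(\mathbb EW^4)^{1/2}$. Take expectations in the claim and use $1+x\le e^x$. ∎

**Proposition 1.** *Let $T<\infty$ and $S_\theta=\sum_t(H_\theta^T(\zeta_t)-\mathbb EH_\theta^T)$. With probability at least $1-3e^{-u}$,*

$$\sup_{\theta\in\Theta}\frac{|S_\theta|}{N}\lesssim\ell^{M/2}\sqrt{\frac KN}+\ell^{1/2}\,T^{M-2}\frac KN.$$

*Proof.* Fix $\theta\ne\theta'$ at distance $\rho$. By Lemma 1, Lemma 3 applies to $Y=H_\theta^T-H_{\theta'}^T$ with

$$V=\frac{\|z_\theta-z_{\theta'}\|_\infty}{C\rho\sqrt\ell},\qquad W=C\rho\sqrt\ell\,MR^{M-1}.$$

We have $N(\mathbb EW^4)^{1/2}\lesssim\rho^2\ell Q^2$. On $G$, Lemma 2 also gives $\sum_tW(\zeta_t)^2\lesssim\rho^2\ell Q^2$. Multiplying the bound of Lemma 3 over the independent samples yields

$$\mathbb E\big[\mathbf 1_Ge^{\lambda(S_\theta-S_{\theta'})}\big]\le\exp(C\lambda^2\rho^2\ell Q^2)\qquad\text{for all }\lambda\in\mathbb R.$$

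By Chernoff's bound, the continuous process $\mathbf 1_GS_\theta$ satisfies Dudley's hypothesis with $\sigma\lesssim\sqrt\ell\,Q$. It vanishes at $\theta=0$. By (2), its supremum in absolute value is $\lesssim\sqrt\ell\,Q\sqrt K$ with probability at least $1-2e^{-u}$. Intersect this event with $G$. ∎

*Proof of Theorem 3.* We have $\mathbb P(R_\theta>T)\le2Je^{-(T-1)^2/2}=2M\varepsilon^2$. By (3) and Cauchy–Schwarz, the bias is $\lesssim\ell^{M/2}\varepsilon$. Proposition 1 bounds the deviation by the same order, because $K/N\le\varepsilon^2$ and $T^{M-2}\varepsilon\lesssim\ell^{(M-2)/2}$. ∎

### A.3 Removing the clipping

**Lemma 4.** *Let $F\ge0$ be a 1-Lipschitz function of a standard Gaussian vector, with independent copies $F_1,\dots,F_N$. Let $T=2(\mathbb EF+\sqrt{2\log N})$ and $u\ge1$. Then $\mathbb E[F^M\mathbf 1[F>T]]\lesssim1/N$, and $\sum_tF_t^M\mathbf 1[F_t>T]\lesssim u^{M/2}$ with probability at least $1-e^{-u}$.*

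*Proof.* Put $Y_t=(F_t-T/2)_+$, so that $F_t\mathbf 1[F_t>T]\le2Y_t$. Gaussian concentration gives $\mathbb P(Y_t>y)\le N^{-1}e^{-y^2/2}$. This proves the first claim and shows that $\mathbb E\|Y\|_2\le\sqrt2$. Since $\|Y\|_2$ is 1-Lipschitz and $\sum_tY_t^M\le\|Y\|_2^M$, Gaussian concentration also gives the second claim. ∎

*Proof of Theorem 1.* Apply Lemma 4 to $F=1+\sup_{v\in\mathcal V}|\langle v,\zeta\rangle|$, which dominates every $R_\theta$. By (2), $T^2\lesssim s+\log N$. Combining (3), Lemma 4 and Proposition 1, with probability at least $1-4e^{-u}$,

$$\mathcal E_N\lesssim\ell^{M/2}\sqrt{\frac KN}+\ell^{1/2}(s+\log N)^{M/2-1}\frac KN+\frac{u^{M/2}}N.$$

It remains to bound the middle term. Young's inequality gives $s^{M/2-1}K\lesssim qs^{M/2}+u^{M/2}$. For $(\log N)^{M/2-1}K$ there are three cases.

- If $N\ge K^2$, it is $\lesssim N^{1/4}K\le\sqrt{NK}$.
- If $N<K^2$ and $u\le qs$, then $K\le2qs\le2s^2$ and $\log N\lesssim s$, so it is $\lesssim qs^{M/2}$.
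- If $N<K^2$ and $u>qs$, then $K\le2u$ and $\log N\lesssim u$, so it is $\lesssim u^{M/2}$. ∎

*Proof of Corollary 1.* The problem can be normalized, and its effective dimension is $\lesssim n$. For the first claim, take $u=2\log N$ and apply the Borel–Cantelli lemma.

The function $\alpha$ is continuous. To see this, realize $(f(X_n),f(X))$ through the symmetric square root of its covariance and use dominated convergence. By compactness, all batches at distance at least $\eta$ from $S^*$ have regret at least some $r_\eta>0$. For $u=\beta N^{2/M}$, with $\beta$ small and $N$ large, the bound of Theorem 1 is below $r_\eta/2$. This gives the tail bound, which is summable in $N$. ∎

## Appendix B: Proofs of the Lower Bounds

Here $g$ is a standard Gaussian variable and $\gamma=\mathbb Eg_+=(2\pi)^{-1/2}$. Restricting the expectation to $g>0$ shows that

$$\mathbb E(y+\sigma g)_+\ge y/2+\sigma\gamma\qquad(y,\sigma\ge0).\tag{4}$$

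We also use subadditivity: the HVI of a batch is at most the sum of the HVIs of its distinct members.

### B.1 Common construction

**Realizing a posterior.** Each problem has finitely many designs, and each objective is an affine function of its own independent Gaussian vector. Identify a design with its list of coefficients. Then $\mathcal X$ is compact, and the mean $\mu$ and covariance $\Sigma$ are polynomials.

Choose a noise variance $\sigma^2>\|\Sigma(X_n,X_n)\|$, observations $\mu(X_n)$, prior mean $\mu$, and prior covariance

$$\Sigma+\Sigma(\cdot,X_n)\big(\sigma^2I-\Sigma(X_n,X_n)\big)^{-1}\Sigma(X_n,\cdot).$$

The Gaussian conditioning formula returns the posterior $(\mu,\Sigma)$. Hence the hypotheses of [1, Theorem 1] hold.

**Probes.** For part (a), let $p=\lfloor c\kappa\rfloor$ and $D=p+\lfloor q/2\rfloor$. Then $D\asymp s$ and $p+q\le3D$. We may take $D$ as large as needed by increasing $C$. Let $g^{(1)},\dots,g^{(M)}$ be independent standard Gaussian vectors in $\mathbb R^D$, and put

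$$\mathcal U=\{\pm D^{-1/2}\}^D\cup\{e_1,\dots,e_D\}.$$

For each $m\le M$ and $j\le p$, the set $X_n$ contains a *probe* with $f^{(m)}=g_j^{(m)}$ and all other objectives zero. Probes dominate no volume.

Let $\xi_t^{(m)}\in\mathbb R^{p+q}$ collect the base coordinates of objective $m$ at its $p$ probes and at the $q$ batch positions. Cholesky factorization is Gram–Schmidt orthogonalization, which gives two facts.

- **(F1)** In any batch, $\langle v,g^{(m)}\rangle$ with $v\in\mathcal U$ is sampled as $\langle v',\xi_t^{(m)}\rangle$ for a unit vector $v'$ that does not depend on $t$.
- **(F2)** If the first $\lfloor q/2\rfloor$ candidates use $v=e_{p+1},\dots,e_D$ in this order, then $v'=v$, padded with zeros, throughout the batch.

**Masks.** A *mask* is an evaluated design whose objectives $2,\dots,M$ equal a large constant $B$. When the candidates' values are below $B$, the masks simply raise the first coordinate of the reference point to the largest first objective among them.

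We argue with $B=\infty$ and obtain events of probability at least $3/4$. This suffices because $\mathcal X$ and $N$ are finite and the Cholesky factors do not depend on $B$. As $B\to\infty$, $\alpha$ converges uniformly to its limit, and $\hat\alpha_N$ equals its limit with probability tending to one.

In both constructions below, $\mathcal A$ lies in the union of $M$ unit balls of dimension $p$, apart from $2^k$ vectors of norm $k^{-1/2}$ in B.2. These vectors add $O(1)$ to the entropy integral. The effective dimension is therefore $\lesssim p+1$, and it is at most $\kappa$ when $c$ is small.

### B.2 Overfitting many samples

We obtain value error and regret $\gtrsim\ell^{-2}\sqrt{qD/N}$.

**The problem.** Let $k=2+\lfloor\log_2q\rfloor$, so that $2q<2^k\le4q$. Let $g'$ be a further independent standard Gaussian vector in $\mathbb R^k$. For each $b'\in\{0,\pm1\}^k$ with exactly one zero entry, include a mask with first objective $\langle b',g'\rangle/k$. These $b'$ span $\mathbb R^k$, so the samples $g_t'$ of $g'$ do not depend on the batch.

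For each *cell* $b\in\{\pm1\}^k$, include the following designs, all with $f^{(1)}=\langle b,g'\rangle/k$ and $f^{(m)}=1$ for $m\ge3$:

- one *safe* design, with $f^{(2)}$ equal to a constant $h$ chosen below;
- for each $v\in\mathcal U$, a *risky* design with $f^{(2)}=\langle v,g^{(2)}\rangle$.

Put $\omega=\min_j|g_j'|/k$. In the first objective, the masks reach $\|g'\|_1/k-\omega\ge0$. The cell $\operatorname{sign}g'$ exceeds this level by $\omega$, and every other cell lies below it. Therefore

$$\mathrm{HVI}=\omega\cdot\max\{f^{(2)}(x)_+:x\in X\text{ lies in cell }\operatorname{sign}g'\},$$

with $\max\emptyset=0$. Thus $\alpha$ and $\hat\alpha_N$ are exactly additive over cells. The variable $\omega$ is independent of $\operatorname{sign}g'$. Since $\mathbb P(k\omega>x)=\mathbb P(|g|>x)^k$, its $L^1$, $L^2$ and $L^4$ norms are all $\asymp k^{-2}$.

Write $\xi_t=\xi_t^{(2)}$ and define

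$$w_{bt}=\frac{\omega_t\mathbf 1[\operatorname{sign}g_t'=b]}N,\quad W_b=\sum_tw_{bt},\quad U_b^2=\sum_tw_{bt}^2,\quad F_b(v)=\sum_tw_{bt}\big(\langle v,\xi_t\rangle_+-\gamma\big).$$

A safe design in cell $b$ has sample value $hW_b$. A risky one has sample value $\gamma W_b+F_b(v')$. Set

$$W=\mathbb EW_b=\frac{\mathbb E\omega}{2^k},\qquad U^2=\mathbb EU_b^2=\frac{\mathbb E\omega^2}{2^kN},\qquad\Delta=U\sqrt D,\qquad h=\gamma+\frac{\Delta}{32W}.$$

Since $\Delta/W\asymp\sqrt{qD/N}$ is small, $h\le1$ and the problem is normalized.

**A likely event.** Fix distinct cells $b_1,\dots,b_q$. We claim that the following hold together with probability at least $3/4$.

1. For all $b$, $U/2\le U_b\le2U$.
2. We have $\sum_b(W_b-W)^2\le80qU^2$ and $\sum_{i\le q/2}|F_{b_i}(e_{p+i})|\le10qU$.
3. For all $b$, $\sup_{\|v\|_2=1}F_b(v)\le5U_b\sqrt D$ and $\max_{v\in\mathcal U}F_b(v)\ge U_b\sqrt D/4$.

Since $\operatorname{Var}(U_b^2)\lesssim U^4q/N$, item 1 fails with probability $\lesssim q^2/N$, which is small. Since $\operatorname{Var}W_b\le U^2$ and $\mathbb E|F_b(v)|\le U$ for a fixed unit vector $v$, item 2 fails with probability at most $1/10$.

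For item 3, condition on the weights, which are independent of the $\xi_t$, and assume item 1. Symmetrization and the contraction principle [17] give

$$\mathbb E\sup_{\|v\|_2=1}F_b(v)\le2\,\mathbb E\Big\|\sum_tw_{bt}\xi_t\Big\|_2\le2U_b\sqrt{3D}.$$

For the other direction, let $\beta_t=w_{bt}/U_b$. Let $Z\sim\mathcal N(0,I_D)$ consist of the first $D$ coordinates of $\sum_t\beta_t\xi_t$, and take $\hat v=\operatorname{sign}(Z)/\sqrt D$. Given $Z$, the variable $\langle\hat v,\xi_t\rangle$ is Gaussian with mean $\beta_t\|Z\|_1/\sqrt D$ and standard deviation $\sqrt{1-\beta_t^2}\ge1-\beta_t$. By (4) and $\mathbb E\|Z\|_1=2\gamma D$,

$$\mathbb E\max_{v\in\mathcal U}F_b(v)\ge\gamma(\sqrt D-1)\sum_tw_{bt}\beta_t=\gamma(\sqrt D-1)U_b\ge U_b\sqrt D/3.$$

Both suprema are $U_b$-Lipschitz in the $\xi_t$. By Gaussian concentration and a union bound over the cells, item 3 fails with probability $\lesssim De^{-cD}$. This proves the claim.

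**The maximizer.** A batch of $q$ safe designs in distinct cells is optimal, so $\alpha^*=qhW$. Item 2 gives $\sum_b|W_b-W|\lesssim qU$ and $\max_b|W_b-W|\lesssim\Delta$. By subadditivity and (F1), every batch $X$ with $j$ risky members satisfies

$$\alpha(X)\le\alpha^*-j\Delta/32,\qquad\hat\alpha_N(X)\le\alpha^*+CqU+Cj\Delta.\tag{5}$$

Now place one risky design in each cell $b_i$. Use $e_{p+i}$ for $i\le q/2$, and a maximizer of $F_{b_i}$ over $\mathcal U$ for the other $i$. By (F2) and items 1–3, this batch has sample value at least

$$q\gamma W-CqU+q\Delta/16=\alpha^*+q\Delta/32-CqU.$$

Since $U=\Delta/\sqrt D$ and $D$ is large, the value error is $\gtrsim q\Delta$. By (5), every maximizer has $j\gtrsim q$, and hence regret $\gtrsim q\Delta$. Finally, $q\Delta\asymp\ell^{-2}\sqrt{qD/N}$.

### B.3 Overfitting single samples

Suppose in addition that $M\ge3$ and $N\le D^{2M}$. We obtain value error and regret $\gtrsim qD^{M/2}/N$.

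**The problem.** Let $\lambda=2^{-M-2}D^{M/2}/(20N)$, and choose $\tau\ge0$ with $\mathbb E(g-\tau)_+=\lambda$. Put $\pi_\tau=\mathbb P(g>\tau)$. Standard Gaussian tail estimates give

$$\tau\le\sqrt{2\log(1/\lambda)}\le\sqrt D/8,\qquad\pi_\tau\lesssim(1+\tau)\lambda.$$

The assumption $N\ge C\ell^4qs^{M/2}$ gives $q\lambda\le1/(C\ell^4)$. Hence $q\pi_\tau$ can be made arbitrarily small by increasing $C$.

Include one mask with first objective $\tau$. Include $q$ *safe* designs, whose first objectives are new independent standard Gaussians and whose other objectives equal 1. For each $(v_1,\dots,v_M)\in\mathcal U^M$, include a *risky* design with

$$f^{(1)}=\tfrac12\langle v_1,g^{(1)}\rangle,\qquad f^{(m)}=\langle v_m,g^{(m)}\rangle\quad(m\ge2).$$

A safe design has expected improvement $\lambda$, and a risky one has at most $\lambda/2$. The batch of all safe designs has at least $q\lambda(1-\pi_\tau)^{q-1}$. Thus, for a batch $X$ with $j$ risky members,

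$$q\lambda(1-q\pi_\tau)\le\alpha^*\le q\lambda,\qquad\alpha(X)\le q\lambda-j\lambda/2.\tag{6}$$

**A batch with large sample value.** Fill the first $\lfloor q/2\rfloor$ positions with risky designs as in (F2), in every objective. At each remaining position $i$, let $v_m$ be the normalized sign vector of the first $D$ coordinates of $\xi_i^{(m)}$. This is possible because $N\ge q$.

The inner product $\langle v_m,\xi_i^{(m)}\rangle$ is a 1-Lipschitz function of $\xi_i^{(m)}$ with mean $2\gamma\sqrt D$. With probability at least $1-CDe^{-cD}$, all these inner products exceed $\sqrt D/2$. Candidate $i$ then improves sample $i$ by at least $(\sqrt D/8)(\sqrt D/2)^{M-1}$. There are at least $q/2$ such samples, so

$$\max_X\hat\alpha_N(X)\ge10q\lambda.\tag{7}$$

**Safe designs.** A safe design that first appears at position $i$ is sampled as coordinate $p+i$ of $\xi_t^{(1)}$. In every batch, the safe members therefore contribute at most $N^{-1}\sum_{i\le q}\sum_t(\xi_{t,p+i}^{(1)}-\tau)_+$. This quantity has mean $q\lambda$, so it is at most $5q\lambda$ with probability at least $4/5$.

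**Risky designs.** By (F1), $N$ times the sample value of a risky design is

$$\sum_t\big(\tfrac12\langle v_1,\xi_t^{(1)}\rangle-\tau\big)_+\prod_{m\ge2}\langle v_m,\xi_t^{(m)}\rangle_+\tag{8}$$

for some unit vectors $v_m\in\mathbb R^{p+q}$. This expression is convex in each $v_m$ separately. Let $\mathcal S$ be a $1/2$-net of the sphere with $|\mathcal S|\le5^{3D}$. The unit ball lies in the convex hull of $2\mathcal S$, so (8) is at most $2^{M-1}\max_{\mathcal S^M}\sum_tY_t$, where

$$Y_t=\big(\langle v_1,\xi_t^{(1)}\rangle-\tau\big)_+\prod_{m\ge2}\langle v_m,\xi_t^{(m)}\rangle_+.$$

Fix a tuple in $\mathcal S^M$. Then $\mathbb EY_t\le\lambda$ and $Y_t\le F_t^M$, where $F_t=\max_m|\langle v_m,\xi_t^{(m)}\rangle|$. Lemma 4 applies with $T\lesssim\sqrt{\log D}$. For any $u'\ge1$ it gives $\sum_tY_t\mathbf 1[F_t>T]\lesssim(u')^{M/2}$ with probability at least $1-e^{-u'}$. Chernoff's bound for variables in $[0,T^M]$ gives $\sum_tY_t\mathbf 1[F_t\le T]\le2N\lambda+T^Mu'$ with the same probability.

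Take $u'=3MD\log5+6$ and a union bound over $\mathcal S^M$. Because $M\ge3$, we have $T^Mu'\lesssim D^{M/2}$. With probability at least $0.99$, every risky design in every batch therefore has sample value at most $C_1\lambda$, where $C_1$ depends only on $M$.

**The maximizer.** The three events hold together with probability at least $3/4$. By (7) and subadditivity, every maximizer has $j\ge5q/C_1$. Choose $C$ so that $q\pi_\tau\le1/C_1$. Then (6) gives regret at least $q\lambda/C_1$, and (6) and (7) give value error at least $9q\lambda$.

### B.4 Completing the proofs

*Proof of Theorem 2(a).* If $M\ge3$ and $N\le D^{2M}$, use whichever of B.2 and B.3 gives the larger bound. Otherwise B.2 suffices, because

$$\frac{qs^{M/2}/N}{\sqrt{qs/N}}=\sqrt{\frac{qs^{M-1}}N}\lesssim\ell^{-2}.$$

For $M=2$ this follows from the assumption on $N$. For $N>D^{2M}$ it follows from $q\le s\asymp D$. ∎

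*Proof of Theorem 2(b) and (c).* Let $X_n$ be a single design whose objectives are all zero. Add one design whose objectives are independent standard Gaussians. The effective dimension is zero and $\alpha^*=\gamma^M$. The batch that repeats this design has sample value $\bar Y=N^{-1}\sum_tY_t$, where $Y_t$ is the product of the positive parts of $M$ base coordinates.

Put $y=\sqrt{u/(2M+2)}$. Let $\mathbb Q$ be the law obtained by shifting all $M$ of these coordinates in sample 1 by $y$, and the first of them in every other sample by $y/\sqrt N\le1$. The total squared shift is at most $u/2$.

Under $\mathbb Q$, for large $u$, we have $Y_1\ge(y/2)^M$ with probability at least $3/4$. The other $Y_t$ have bounded variance and, by (4), mean at least $\gamma^M+\gamma^{M-1}y/(2\sqrt N)$. By Chebyshev's inequality, the event

$$E=\{\bar Y\ge\gamma^M+2\eta\},\qquad\eta=c\big(\sqrt{u/N}+u^{M/2}/N\big),$$

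has $\mathbb Q(E)\ge1/2$ when $u\ge C$. Cauchy–Schwarz gives

$$\mathbb P(E)\ge\frac{\mathbb Q(E)^2}{\mathbb E(d\mathbb Q/d\mathbb P)^2}\ge\tfrac14e^{-u/2}>e^{-u}.$$

This proves the bound on the value error.

For $q=1$, add a deterministic design with objectives $(\gamma^M+\eta,1,\dots,1)$. The problem stays normalized because $\eta\le2c$. On $E$ the SAA selects the Gaussian design, and both errors are at least $\eta$.

For (c), fix the first objective of the deterministic design at $\gamma^M+c$ and take $u=N^{2/M}$, so that $\eta\ge c$. ∎

*Proof of Corollary 2.* The upper bound is Theorem 1 with $u=\log(4/\delta)$. For the lower bound, let $u=\log(1/\delta)$ and, for a small constant $c'$, consider

$$N=\Big\lfloor c'\Big(\frac{qs}{\ell^4\varepsilon^2}+\frac{qs^{M/2}}\varepsilon\Big)\Big\rfloor\qquad\text{and}\qquad N=\Big\lfloor c'\Big(\frac u{\varepsilon^2}+\frac{u^{M/2}}\varepsilon\Big)\Big\rfloor.$$

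When $\varepsilon\le c\ell^{-4}$ and $\delta\le c$, these values satisfy the conditions of Theorem 2(a) and (b), respectively. In each case the value error exceeds $\varepsilon$ with probability greater than $\delta$. Hence $N^*(\varepsilon,\delta)$ exceeds both values. ∎
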